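# Hypergradient Complexity Beyond Contraction Is Governed by a Conformal Modulus

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of computing the hypergradient of a bilevel problem whose lower level is a fixed-point equation $w=\Phi(w,\lambda)$. Grazzi, Franceschi, Pontil and Salzo (2020) proved linear rates when $\Phi(\cdot,\lambda)$ is a contraction. We determine how far this hypothesis can be relaxed and how much is lost afterwards. Suppose that $\|\partial_1\Phi\|\le q$, that $\|(I-\partial_1\Phi)^{-1}\|\le1/\mu$, and that $\partial_1\Phi$ is $\nu$-Lipschitz. For $q\le1+\mu$, equality included, a matrix-free method needs only $\tilde O(1/\mu)$ oracle calls. For $q>1+\mu$, the admissible eigenvalues of $\partial_1\Phi$ form a ring, and the optimal number of calls for constant accuracy is $\nu^{\Theta(\min\{1,\mathfrak m\})}$, where $\mathfrak m$ is the conformal modulus of the ring. In particular, the exponent grows like $\sqrt{q-1-\mu}$ just above the threshold. The upper bound comes from a multiscale form of implicit differentiation. The lower bound holds for all randomized algorithms, even with derivatives of every order.

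## 1 Introduction

Hyperparameter optimization, meta-learning and the training of equilibrium models all require differentiating through the solution of a fixed-point equation. Grazzi et al. (2020) analysed the two standard strategies, iterative differentiation (ITD) and approximate implicit differentiation (AID), and proved that both converge linearly for a contraction.

Their AID bound (Theorem 2.2 there) is more general. It asks only that the implicit linear system be uniformly invertible, and it takes the rate of the lower-level solver as given. Their experiments show that AID can become unstable without contraction, and they leave the analysis of non-contractive problems open. The goal of this paper is to find which rates are attainable under invertibility alone.

**The bilevel framework.** We consider

$$\min_{\lambda\in\Lambda} f(\lambda):=E(w(\lambda),\lambda)\quad\text{subject to}\quad w(\lambda)=\Phi(w(\lambda),\lambda),\tag{1}$$

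with $\Lambda\subseteq\mathbb R^n$ closed and convex, $w\in\mathbb R^d$, and $E,\Phi$ continuously differentiable. The task is to approximate $\nabla f(\lambda)$ at a given $\lambda$.

If $\|\partial_1\Phi\|\le q$ and $\|(I-\partial_1\Phi)^{-1}\|\le1/\mu$, the eigenvalues of $\partial_1\Phi$ lie in

$$\{z\in\mathbb C:\ |z|\le q,\ |1-z|\ge\mu\}.$$

For $q>1+\mu$ this set is a ring. It is conformally equivalent to the annulus $\{1\le|z|\le e^{\mathfrak m}\}$, where

$$\mathfrak m=\operatorname{arcosh}\frac{q^2+\mu^2-1}{2q\mu}.\tag{2}$$

We set $\mathfrak m=0$ for $q\le1+\mu$.

**Contributions.** Let $\nu$ be the Lipschitz constant of $\partial_1\Phi(\cdot,\lambda)$.

- For small $\mathfrak m$ we give a matrix-free AID method with cost $\tilde O(\mu^{-1}(\nu/\mu^2)^{O(\mathfrak m)})$. Up to logarithms, the complexity known for contractions therefore persists up to and including $q=1+\mu$.
- For every $q>1+\mu$ we prove a lower bound whose exponent in $\nu$ is optimal up to an absolute constant factor. The hard problems have one hyperparameter and a known linear upper-level objective.

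**Related Work.** Scieur et al. (2022) give a lower bound for ITD on strongly convex quadratics. Jang and Ryu (2026) give lower bounds for fixed-point methods that use higher derivatives. For linear systems, Dereziński et al. (2026) and Shamir (2026) show that conjugate gradient on the normal equations is optimal. The threshold studied here does not appear for linear systems when transposes are available.

For nonlinear equations with a uniformly invertible Jacobian, damped Newton and Gauss–Newton methods take a number of steps linear in $\nu$ (Nesterov, 2007; Polyak and Tremba, 2017). Yudin and Gasnikov (2026) prove lower bounds for Gauss–Newton-type methods that obey a span condition. Su et al. (2026) treat gradient maps, whose Jacobians are symmetric.

The strict case $q<1+\mu$ is within reach of relaxed proximal point methods for cohypomonotone operators (Bauschke et al., 2021; Alacaoglu et al., 2024), and we do not claim its tractability as new. For $q>1$ that approach needs a step size between $(q^2-1-\mu^2)/(2\mu^2)$ and $1/(q-1)$. This interval disappears at $q=1+\mu$. We know of no earlier treatment of the critical case, or determination of the order of the exponent above it.

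Several of our tools are classical:

- Lemma 2.1 is a loop transformation (Zames, 1966), that is, a Möbius map of scaled relative graphs (Ryu et al., 2022).
- Lemma 2.2 is a stability estimate for isometries in the tradition of Hyers and Ulam (1945), John (1961) and Kalton (2003).
- Slow spirals as near-isometries appear in John (1961) and Matoušková (2002).
- The lower bound uses the cyclic shift example of Nachtigal et al. (1992) and the randomly rotated zero-chains of Carmon et al. (2020).

## 2 Theoretical Analysis

Section 2.1 gives the algorithm, Section 2.2 gives the lower bound, and Section 2.3 compares them. Proofs are in the appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\partial_1,\partial_2$ for partial Jacobians, and $e_i$ for coordinate vectors. When $\lambda$ is fixed we omit it and put $G(w)=w-\Phi(w)$. Throughout, $q>0$, $\mu\in(0,1]$, $\nu\ge1$ and $\varepsilon\in(0,1]$.

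**Assumption A.** For every $\lambda\in\Lambda$ and $w\in\mathbb R^d$:

1. $\|\partial_1\Phi(w,\lambda)\|\le q$ and $\|(I-\partial_1\Phi(w,\lambda))^{-1}\|\le1/\mu$.
2. $\partial_1\Phi(\cdot,\lambda)$ is $\nu$-Lipschitz, and $\partial_2\Phi(\cdot,\lambda)$, $\nabla_1E(\cdot,\lambda)$, $\nabla_2E(\cdot,\lambda)$ are $1$-Lipschitz.
3. $\|w(\lambda)\|$, $\|\partial_2\Phi(w,\lambda)\|$ and $\|\nabla_1E(w,\lambda)\|$ are at most $1$.

These are the regularity hypotheses of the AID bound of Grazzi et al., imposed globally and with the remaining constants normalized. A contraction satisfies the first with $\mu=1-q$.

We repeatedly use Hadamard's theorem (Ortega and Rheinboldt, 1970): a $C^1$ map $G:\mathbb R^d\to\mathbb R^d$ with $\|G'(w)^{-1}\|\le1/\mu$ everywhere is a bijection with a $1/\mu$-Lipschitz inverse. In particular, $w(\lambda)$ exists and is unique.

An *oracle call* at $(w,\lambda)$ returns the values and all existing derivatives of $\Phi$ and $E$ there. Let $\mathcal N(q,\mu,\nu,\varepsilon)$ be the least number of calls with which a randomized algorithm approximates $\nabla f(\lambda)$ within $\varepsilon$ with probability at least $2/3$. The guarantee must hold in every dimension, for every problem satisfying Assumption A and every given $\lambda$.

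Both bounds rest on a change of variables that makes the ring round.

**Lemma 2.1.** *Let $q>1+\mu$, and let $\beta\in(0,1)$ solve $\beta+1/\beta=(q^2-1-\mu^2)/\mu$. Put $\kappa=q/(\mu+\beta)$ and $\theta=\kappa\beta$. Then*

$$\kappa=e^{\mathfrak m},\qquad 1-\theta^2=\frac{\mu(1-\beta^2)}{\mu+\beta}>0,$$

*and, for all vectors $x,p$,*

$$\begin{aligned}\|\beta x+p\|^2-\|x+\beta p\|^2&=(1-\beta^2)\big(\|p\|^2-\|x\|^2\big),\\ \kappa^2\|x+\beta p\|^2-\|\beta x+p\|^2&=\frac{1-\beta^2}{\mu(\mu+\beta)}\big(q^2\|x\|^2-\|x-\mu p\|^2\big).\end{aligned}\tag{3}$$

### 2.1 Multiscale Implicit Differentiation

Since $q$ is only an upper bound, we may enlarge it and assume $\mathfrak m>0$. Define

$$\mathcal X(w)=w+\beta G(w)/\mu,\qquad\mathcal Y(w)=\beta w+G(w)/\mu.$$

The equation $\mathcal X(z)=\bar x$ says that $z$ is a fixed point of the $\theta$-contraction

$$z\mapsto\frac{\beta\Phi(z)+\mu\bar x}{\mu+\beta}.\tag{4}$$

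Hence $H=\mathcal Y\circ\mathcal X^{-1}$ is well defined and easy to evaluate. Applying (3) to increments of $w$ and $G/\mu$ gives

$$\|x-x'\|\le\|H(x)-H(x')\|\le\kappa\|x-x'\|.\tag{5}$$

The main task is to invert $H$. For this we use that a surjective near-isometry is nearly additive, with an error linear in its distortion.

**Lemma 2.2.** *Let $H:\mathbb R^d\to\mathbb R^d$ be onto, satisfy (5), and vanish at $0$. Put $\delta=\kappa^2-1$. For all vectors $u,u'$ and integers $k\ge0$,*

$$\|H(u+u')-H(u)-H(u')\|\le7\delta\max\{\|u\|,\|u'\|\},$$

$$\|H(u)-2^kH(2^{-k}u)\|\le\tfrac72\delta k\|u\|.$$

An approximate inverse at one scale thus remains useful at a scale $2^{\Theta(1/\delta)}$ times larger, and one correction restores its accuracy. At the finest scale the transposed Jacobian is an approximate inverse. The resulting recursion has the shape of a multigrid W-cycle. Its parameters are

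$$k=\Big\lfloor\frac1{32\delta}\Big\rfloor,\qquad n_0=\Big\lceil\frac5{1-\theta}\Big\rceil,\qquad\nu_H=\frac{8\nu}{\mu(1-\beta^2)^2}.$$

For a base point $w$, let $w[u]$ be the result of $n_0$ steps of (4), started at $w$, with $\bar x=\mathcal X(w)+u$. Then $\hat H_w(u)=\mathcal Y(w[u])-\mathcal Y(w)$ approximates

$$H_w(u):=H(\mathcal X(w)+u)-\mathcal Y(w).$$

> **Algorithm 1: Halve$(w,\bar y)$**
>
> 1. Let $r=\|\bar y-\mathcal Y(w)\|$, and let $j\ge0$ be the least integer with $2^{-kj}r\le1/(2\nu_H)$.
> 2. Define $\mathrm{Inv}_0(y)$ as the vector $\hat H_0(y)$ obtained when $\Phi$ is replaced by the linear map $v\mapsto\partial_1\Phi(w)^\top v$.
> 3. For $i\ge1$ define $\mathrm{Inv}_i(y)=u+u'$, where
> $$u=2^k\,\mathrm{Inv}_{i-1}(2^{-k}y),\qquad y'=y-\hat H_w(u),\qquad u'=2^{k-1}\,\mathrm{Inv}_{i-1}(2^{1-k}y').$$
> 4. Return $w^+=w[\mathrm{Inv}_j(\bar y-\mathcal Y(w))]$.

**Proposition 2.1.** *Let Assumption A hold with $0<\mathfrak m\le1/260$. Then $\|\mathcal Y(w^+)-\bar y\|\le r/2$. Algorithm 1 uses $O((\mu\mathfrak m)^{-1}(1+\nu_Hr)^{81\mathfrak m})$ evaluations of $\Phi$ and products with $\partial_1\Phi(w)^\top$.*

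The lower-level equation is equivalent to $\mathcal Y(w)=\beta\mathcal X(w)$, which leads to the following method.

> **Algorithm 2: Multiscale AID**
>
> 1. Set $w_0=0$. For $i=1,\dots,t$, obtain $w_i$ from $w_{i-1}$ by $\lceil\log_2\frac4{1-\beta}\rceil$ successive applications of Halve with the fixed target $\beta\mathcal X(w_{i-1})$.
> 2. Compute an approximate solution $\hat v$ of $(I-\partial_1\Phi(w_t)^\top)v=\nabla_1E(w_t)$ by conjugate gradient on the normal equations.
> 3. Return $\hat\nabla f=\nabla_2E(w_t)+\partial_2\Phi(w_t)^\top\hat v$.

**Theorem 2.1 (Upper bound).** *Let Assumption A hold with $0\le\mathfrak m\le1/260$, and put $L=\log\frac{e\nu}{\mu\varepsilon}$. Algorithm 2, run with $q$ enlarged if necessary, achieves $\|\hat\nabla f-\nabla f(\lambda)\|\le\varepsilon$ with one gradient of $E$ and*

$$O\Big(\frac{L^4}{\mu}\Big(\frac\nu{\mu^2}\Big)^{81\mathfrak m}\Big)$$

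*evaluations of $\Phi$ and products with its Jacobians or their transposes. The implied constant is absolute.*

### 2.2 Lower Bound

Let $S$ be the signed cyclic shift on $\mathbb R^N$, defined by $Se_i=-e_{i+1}$ for $i<N$ and $Se_N=e_1$. In an unknown basis, solving $Sx=e_1$ by evaluations means walking around the whole cycle. A single transposed product, however, gives the answer. We therefore modify $S$ at small scales so that derivatives, too, reveal only the next coordinate.

Let $\mathcal U_j=\{x\in\mathbb R^N:|x_i|<1\text{ for all }i\ge j\}$.

**Definition 2.1.** A smooth map $F:\mathbb R^N\to\mathbb R^N$ is a *$K$-chain of length $N$ and radius $c\ge1$* if:

- **(C1)** The singular values of $F'(x)$ lie in $[1/K,K]$ for all $x$.
- **(C2)** On $\mathcal U_j$, the vector $F(x)-x$ depends only on $x_1,\dots,x_j$ and vanishes beyond coordinate $j$. On $\mathcal U_1$ it is zero.
- **(C3)** If $|F_1(x)|>c$, then $|x_N|\ge1$, $F'(x)e_N=e_1$ and $F'(x)^\top e_1=e_N$.

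Two chains can be joined by a slow quarter turn in the plane of their first outputs. For small $\mathfrak m$, this doubles the length and multiplies the radius by $e^{O(1/\mathfrak m)}$, mirroring the recursion in Algorithm 1. The turn is designed so that the distortions of successive joins do not multiply.

**Proposition 2.2.** *Let $\mathfrak m>0$ and $\alpha=\mathfrak m/(\mathfrak m+2500)$. There are $\Theta,C>1$, depending only on $\mathfrak m$, with the following property. For each integer $l\ge1$ there is an $e^{\mathfrak m/4}$-chain of radius $c=\Theta^l$ and length $N\ge c^\alpha$ such that, for all $x$,*

$$\|F''(x)\|\le C,\qquad\|F(x)-Sx\|_\infty\le Cc,\qquad\|F(x)-F'(x)x\|\le C^l.\tag{6}$$

Undoing the change of variables and hiding the chain in a random subspace gives the main result of this section.

**Theorem 2.2 (Lower bound).** *Let $q>1+\mu$. There are $c_0,\varepsilon_0,\nu_0>0$, depending only on $q$ and $\mu$, such that for all $\nu\ge\nu_0$,*

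$$\mathcal N(q,\mu,\nu,\varepsilon_0)\ge c_0\,\frac{\nu^{\mathfrak m/(\mathfrak m+2500)}}{\log\nu}.$$

*In the hard problems, $\Phi$ is $C^\infty$, $n=1$, $\partial_2\Phi$ is constant, $E$ is the last coordinate of $w$, and the dimension is polynomial in $\nu$.*

### 2.3 Discussion

For $\mathfrak m>1/260$ we use the damped Newton method. By Polyak and Tremba (2017, Theorem 3 and Corollary 4), it reaches $\|G(w)\|\le(2\mu^2/\nu)2^{-2^i}$ within $\lceil2\nu\|G(0)\|/\mu^2\rceil+i$ steps. Each step is one oracle call, and $\|G(0)\|\le1+q$. Together with the error estimate (8) in the appendix, this completes the picture.

**Corollary 2.1.** *Fix $q$, $\mu$ and a sufficiently small $\varepsilon$. Then $\mathcal N$ is at most polylogarithmic in $\nu$ if and only if $q\le1+\mu$. Otherwise,*

$$\frac{\mathfrak m}{\mathfrak m+2500}\le\liminf_{\nu\to\infty}\frac{\log\mathcal N}{\log\nu}\le\limsup_{\nu\to\infty}\frac{\log\mathcal N}{\log\nu}\le\min\{1,260\,\mathfrak m\}.$$

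The two sides differ by at most an absolute factor, uniformly in $q$ and $\mu$. Moreover, (2) gives

$$\mathfrak m\sim\sqrt{\frac{2(q-1-\mu)}{\mu(1+\mu)}}\qquad\text{as }q\downarrow1+\mu.$$

The optimal exponent therefore has a square-root singularity at the threshold.

For a contraction, the AID bound of Grazzi et al. gives $O(L/\mu)$ calls with $\mu=1-q$. Up to logarithms, this extends exactly as far as $q=1+\mu$. Beyond that point, no choice of solver, unrolling or preconditioning recovers it, since Theorem 2.2 covers all algorithms.

Unlike the usual AID schemes, Algorithm 2 uses reverse-mode products already in its first stage. This is necessary for $q\ge1+\mu$. The class then contains $\Phi(w)=w-\mu(Qw-b)$ for every orthogonal $Q$ and unit vector $b$. Without transposes, halving the residual of such a system takes $\lceil d/2\rceil$ products in large dimension $d$ (Dereziński et al., 2026, Theorem 1.2).

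## 3 Conclusions

Hypergradients can be computed essentially as fast as for a contraction if and only if $q\le1+\mu$. Above this threshold the cost is a power of the Lipschitz constant of the Jacobian, with an exponent of order $\min\{1,\mathfrak m\}$.

The absolute constants in our two bounds are far apart, and the exact exponent remains open. The results are worst-case and assume exact arithmetic. We have not tested whether the multiscale method helps in training equilibrium models without a spectral constraint.

# Appendix

- Appendix A proves Lemma 2.1 and the results of Section 2.1.
- Appendix B constructs the chains of Proposition 2.2.
- Appendix C proves Theorem 2.2.

## A Proofs for the Upper Bound

**Proof of Lemma 2.1.** The definition of $\beta$ gives $q^2=(1+\mu\beta)(\mu+\beta)/\beta$, so $\kappa^2=\frac{1+\mu\beta}{\beta(\mu+\beta)}$. With $c_*=\frac{1-\beta^2}{\mu(\mu+\beta)}$, substitution yields

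$$\kappa^2-\beta^2=c_*(q^2-1),\qquad\beta(\kappa^2-1)=c_*\mu,\qquad1-\kappa^2\beta^2=c_*\mu^2.$$

These identities match the coefficients in the second line of (3). They also give $\kappa>1$ and the formula for $1-\theta^2$. The first line of (3) follows by expansion. Finally,

$$\kappa+\frac1\kappa=\frac{1+\mu\beta}{q\beta}+\frac{\mu+\beta}q=\frac{q^2+\mu^2-1}{q\mu}=2\cosh\mathfrak m.\qquad\square$$

**Proof of Lemma 2.2.** Polarization and (5) give, for all $a,z$,

$$-\delta\|a-z\|^2\le2\langle H(a),H(z)\rangle-2\langle a,z\rangle\le\delta(\|a\|^2+\|z\|^2).$$

Let $r=\max\{\|u\|,\|u'\|\}$ and $e=H(u+u')-H(u)-H(u')$. We may assume $e\ne0$. By surjectivity there is $z$ with $H(z)=re/\|e\|$, and $\|z\|\le r$. Apply the upper estimate to $a=u+u'$ and the lower one to $a=u$ and $a=u'$:

$$2r\|e\|\le\delta\big(\|u+u'\|^2+\|z\|^2+\|u-z\|^2+\|u'-z\|^2\big)\le13\delta r^2.$$

This proves the first claim. That claim gives $2^i\|H(2^{-i}u)-2H(2^{-i-1}u)\|\le\frac72\delta\|u\|$. Summing over $0\le i<k$ proves the second. $\square$

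**Proof of Proposition 2.1.** Since $\mathfrak m\le1/260$, we have $\delta\le1/128$, $\delta k\le1/32$ and $1/k\le40\delta\le81\mathfrak m$. Since $\beta<e^{-\mathfrak m}$, Lemma 2.1 also gives

$$1-\beta^2\ge\mathfrak m,\qquad1-\theta\ge\mu\mathfrak m/4.$$

*Regularity of $H$.* We have $\mathcal X=\frac{\mu+\beta}\mu\big(\mathrm{id}-\frac\beta{\mu+\beta}\Phi\big)$, so

$$\|\mathcal X'(w)^{-1}\|\le\frac\mu{(\mu+\beta)(1-\theta)}=\frac{1+\theta}{1-\beta^2}\le\frac2{1-\beta^2}.$$

Also, $\mathcal X'$ is $\beta\nu/\mu$-Lipschitz and $H=\beta^{-1}\mathrm{id}-(\beta^{-1}-\beta)\mathcal X^{-1}$. Hence $H'$ is Lipschitz with constant at most

$$(\beta^{-1}-\beta)\Big(\frac2{1-\beta^2}\Big)^3\frac{\beta\nu}\mu=\nu_H.$$

By (5) and Hadamard's theorem, $H$ is onto. So Lemma 2.2 applies to $H_w$.

*Evaluation error.* The residual $\mathcal X(z)-\bar x$ is a fixed multiple of the step taken by (4), so it shrinks by a factor $\theta$ at each iteration. Its initial norm is $\|u\|$. Therefore

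$$\|\hat H_w(u)-H_w(u)\|\le\kappa e^{-5}\|u\|\le\|u\|/140.\tag{7}$$

*The recursion.* Put $r_i=2^{k(i-j)}r$. We show by induction on $i\le j$ that

$$\|y\|\le r_i\quad\Longrightarrow\quad\|H_w(\mathrm{Inv}_i(y))-y\|\le r_i/3.$$

By (5), the conclusion also gives $\|\mathrm{Inv}_i(y)\|\le4r_i/3$.

For $i=0$, let $J=H_w'(0)$. The linear map $v\mapsto\partial_1\Phi(w)^\top v$ satisfies Assumption A(1), and its associated map $H$ is $J^\top$. By (7), the vector $u=\mathrm{Inv}_0(y)$ is within $r_0/140$ of $J^\top y$, so $\|u\|\le1.02\,r_0$. Using $\|JJ^\top-I\|\le\delta$ and $\nu_Hr_0\le1/2$, we get

$$\|H_w(u)-y\|\le\delta r_0+\frac{\kappa r_0}{140}+\frac{\nu_H}2\|u\|^2\le\frac{r_0}3.$$

For $i\ge1$, the induction hypothesis and Lemma 2.2 give $\|u\|\le4r_i/3$ and

$$\|H_w(u)-y\|\le\frac{r_i}3+\frac72\delta k\cdot\frac{4r_i}3\le\frac{23}{48}r_i.$$

The evaluation error (7) is at most $r_i/100$. Hence $\|y'\|\le r_i/2$, and the second recursive call is admissible. The same argument gives $\|u'\|\le2r_i/3$ and $\|H_w(u')-y'\|\le\frac{23}{96}r_i$. By near additivity,

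$$\|H_w(u+u')-y\|\le\Big(\frac7{96}+\frac1{100}+\frac{23}{96}\Big)r_i\le\frac{r_i}3.$$

This completes the induction. One more use of (7) bounds the final error by $r/3+r/100\le r/2$. The cost is $O(2^jn_0)$, and $2^j\le2\max\{1,2\nu_Hr\}^{1/k}$. $\square$

**Proof of Theorem 2.1.** The modulus is continuous and nondecreasing in $q$. Enlarge $q$, if necessary, until $\mathfrak m\ge1/(260L)$. This changes $(\nu/\mu^2)^{81\mathfrak m}$ by at most a constant factor. Note that $q=\kappa\mu+\theta<3$, so $\|G(0)\|\le4$.

Define

$$R_i=\|\mathcal Y(w_i)-\beta\mathcal X(w_i)\|=(1-\beta^2)\|G(w_i)\|/\mu,\qquad\eta=(1-\beta)/4.$$

Proposition 2.1 gives $\|\mathcal Y(w_i)-\beta\mathcal X(w_{i-1})\|\le\eta R_{i-1}$. By (5),

$$\|\mathcal X(w_i)-\mathcal X(w_{i-1})\|\le\|\mathcal Y(w_i)-\mathcal Y(w_{i-1})\|\le(1+\eta)R_{i-1}.$$

Therefore

$$R_i\le\big(\eta+\beta(1+\eta)\big)R_{i-1}\le\tfrac{1+\beta}2R_{i-1}.$$

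Since $\|w_t-w(\lambda)\|\le\|G(w_t)\|/\mu$, some $t=O(L/\mathfrak m)$ gives $\|w_t-w(\lambda)\|\le\varepsilon\mu^2/(8\nu)$.

Every call to Halve has $r\le R_0$, and so $\nu_Hr\le32\nu/(\mu^2\mathfrak m)$. As $\mathfrak m^{-81\mathfrak m}=O(1)$, the first stage costs

$$O\Big(\frac{L\log(1/\mathfrak m)}{\mu\,\mathfrak m^2}\Big(\frac\nu{\mu^2}\Big)^{81\mathfrak m}\Big),$$

which is within the stated bound.

The remaining estimate is that of Grazzi et al. Let $v(w)=G'(w)^{-\top}\nabla_1E(w)$. This function is bounded by $1/\mu$ and is $(1/\mu+\nu/\mu^2)$-Lipschitz. Since $\nabla f=\nabla_2E+\partial_2\Phi^\top v$ at $w(\lambda)$,

$$\|\hat\nabla f-\nabla f(\lambda)\|\le\Big(1+\frac2\mu+\frac\nu{\mu^2}\Big)\|w_t-w(\lambda)\|+\|\hat v-v(w_t)\|.\tag{8}$$

The first term is at most $\varepsilon/2$. The linear system has condition number at most $4/\mu$, so $O(L/\mu)$ conjugate gradient steps on the normal equations bring the second term below $\varepsilon/2$. $\square$

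## B Construction of Long Chains

We first build the quarter turn. Property (G3) is what prevents distortion from accumulating.

**Lemma B.1.** *Let $0<\zeta\le1/6$, $A\ge1$ and $\ell=3e^{2/\zeta}$. There is a smooth map $g=(g_1,g_2)$ of the $(a,b)$-plane such that:*

- **(G1)** *$g$ is the identity on $[-A,A]\times[-1,1]$.*
- **(G2)** *$\|g'\|$ and $\|(g')^{-1}\|$ are at most $1+17A\zeta$.*
- **(G3)** *If $|a|\le A$, then $\partial_ag$ is a unit vector orthogonal to $\partial_bg$. If $|b|\le1$, then $\partial_bg$ is a unit vector orthogonal to $\partial_ag$.*
- **(G4)** *If $|b|\le\ell$, then $|g_1|\le A+2\ell$. If $|b|\ge\ell$, then $g'$ is the rotation $(a,b)\mapsto(b,-a)$.*
- **(G5)** *The maps $g''$, $g(a,b)-(b,-a)$ and $g(z)-g'(z)z$ are bounded.*

*Proof.* We define an angle function, integrate it to a family of curves, and then remove an unwanted tangential motion.

*The angle.* Choose a smooth nondecreasing $\vartheta$ that equals $0$ on $[0,3]$, equals $\pi/2$ on $[\ell,\infty)$, and satisfies $r\vartheta'(r)\le\zeta$. This is possible because $\zeta\log(\ell/3)=2>\pi/2$.

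By rounding the corners of the square, choose a norm $\|\cdot\|_*$ on $\mathbb R^2$ that is smooth away from $0$, invariant under sign changes, and between $\|\cdot\|_\infty$ and $\|\cdot\|_2$. We require that it equal $\|\cdot\|_\infty$ whenever one coordinate is at least twice the other in absolute value. Put

$$\varphi(s,b)=\vartheta\big(\|((|s|-A)_+,b)\|_*\big),\qquad\bar s=A+\ell.$$

The function $\varphi$ is smooth, even in each variable, and nondecreasing in $|b|$. Its definition also gives:

1. $\varphi(s,b)=\varphi(s,0)$ if $|b|\le1$ or $|s|\ge A+2|b|$.
2. $\varphi(s,b)=\vartheta(|b|)$ if $|s|\le A+|b|/2$.
3. $\varphi=\pi/2$ if $|b|\ge\ell$ or $|s|\ge\bar s$.
4. $|b|\,\|\nabla\varphi\|\le\zeta$.

For item 1, note that the norm is below $3$ when $|b|\le1$ and $|s|<A+2$. Items 1 and 4 imply $\int_{\mathbb R}|\varphi_b(s,b)|\,ds\le6A\zeta$, where subscripts denote partial derivatives.

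*The curves.* Identify $\mathbb R^2$ with $\mathbb C$ and let $T=e^{-\mathrm i\varphi}$. For $b\ge-1$ define

$$h(s,b)=\int_0^{\bar s}T(r,0)\,dr-\int_s^{\bar s}T(r,b)\,dr+\mathrm ibT(s,b).$$

For $|b|\le1$ this equals $\int_0^sT(r,0)\,dr+\mathrm ibT(s,0)$, which is odd in $(s,b)$. So $h$ extends to a smooth odd map of the plane, and it suffices to verify the claims for $b\ge0$. There,

$$h_s=(1+b\varphi_s)T,\qquad h_b=\mathrm iT+b\varphi_bT+\int_s^{\bar s}\mathrm i\,\varphi_b(r,b)T(r,b)\,dr.\tag{9}$$

*The correction.* Let $\chi(b)=\langle h_b(0,b),T(0,b)\rangle$. This function is even and vanishes for $|b|\le1$ and for $|b|\ge\ell$. By item 2, the part $|r|\le A+b/2$ of the integral in (9) is orthogonal to $T(0,b)$. Hence

$$\langle h_b(s,b),T(s,b)\rangle=\chi(b)\qquad\text{for }|s|\le A+b/2.\tag{10}$$

Only the range $A+b/2\le r\le A+2b$ of the integral contributes to $\chi$, so $|\chi|\le3\zeta\le1/2$. Define

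$$g(a,b)=h(s,b),\qquad s=a-\int_0^b\chi(r)\,dr.$$

Then $|s-a|\le|b|/2$, $g_a=h_s$ and $g_b=h_b-\chi h_s$.

*Verification.* Property (G1) holds because $\varphi$ and $\chi$ vanish on the rectangle.

For (G3), if $|a|\le A$ then $|s|\le A+b/2$. So $g_a=T$, and $g_b\perp T$ by (10). If $|b|\le1$, then $g_b=\mathrm iT$ and $g_a$ is parallel to $T$.

For (G2), express $g'$ in the orthonormal frame $(T,\mathrm iT)$. It has the form $\begin{pmatrix}m_1&m_2\\0&m_3\end{pmatrix}$, with

$$|m_1-1|\le\zeta,\qquad|m_2|\le\zeta+6A\zeta+3\zeta(1+\zeta)\le11A\zeta,\qquad1\le m_3\le1+6A\zeta.$$

Here $m_3\ge1$ because $\varphi_b\ge0$, all angles lie in $[0,\pi/2]$, and $\varphi_b(r,b)=0$ for $r\ge\bar s$. The matrix has norm at most $1+17A\zeta$. Its inverse has norm at most $(1+11A\zeta)/(1-\zeta)\le1+17A\zeta$.

For (G4), let $I_0=\int_0^{\bar s}\cos\varphi(r,0)\,dr\le\bar s$. Then

$$g_1=I_0-\int_s^{\bar s}\cos\varphi(r,b)\,dr+b\sin\varphi.$$

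The integral lies in $[0,2I_0]$ by monotonicity in $b$ and item 3. So $|g_1|\le\bar s+b$. For $b\ge\ell$ we have $g_a=-\mathrm i$ and $g_b=1$.

For (G5), the map $g(a,b)-(b,-a)$ is constant on each of the half-planes $\pm b\ge\ell$. It depends only on $b$ on each of the half-strips $|b|\le\ell$, $\pm a\ge A+2\ell$. The rest of the plane is bounded, so all three bounds follow. $\square$

**Lemma B.2 (Joining).** *Let $F^{(1)},F^{(2)}$ be $K$-chains with lengths $N_1,N_2$ and radii $c_1\ge c_2$. Put $A=c_1/c_2$ and suppose $1+17A\zeta\le K$. Let $D=F^{(1)}\oplus F^{(2)}$, and let $\Gamma$ apply $c_2\,g(\cdot/c_2)$ to coordinates $1$ and $N_1+1$, fixing the others. Then $F=\Gamma\circ D$ is a $K$-chain of length $N=N_1+N_2$ and radius $c_1+2\ell c_2$.*

*Proof.* Let $a$ and $b$ be coordinates $1$ and $N_1+1$ of $D(x)$.

(C1). Let $V$ be the span of $e_1$, included only if $|a|>c_1$, and of $e_{N_1+1}$, included only if $|b|>c_2$. Let $W$ be the span of the corresponding vectors among $e_{N_1}$ and $e_N$.

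By (C3), $D'$ maps $W$ isometrically onto $V$ and maps $W^\perp$ into $V^\perp$. By (G3), $\Gamma'$ is isometric on $V^\perp$, and $\Gamma'V\perp\Gamma'V^\perp$. For $v\in W$ and $v'\in W^\perp$, therefore,

$$\|F'(x)(v+v')\|^2=\|\Gamma'D'v\|^2+\|D'v'\|^2.$$

The first term is within a factor $K^2$ of $\|v\|^2$, by (G2). The second is within a factor $K^2$ of $\|v'\|^2$, by (C1) for the two chains.

(C2). Suppose $x\in\mathcal U_j$ with $j\le N_1$. Then $|a|\le c_1$ by (C3). The second chain acts as the identity, so $|b|<1$. By (G1), $F(x)=D(x)$, which has the required form. If $j>N_1$, then $D$ has the required form by (C2) for the second chain, and $\Gamma$ involves only coordinates with index at most $j$.

(C3). If $|F_1(x)|>c_1+2\ell c_2$, then $|b|>\ell c_2$ by (G4). So (C3) applies to the second chain, and $\Gamma'$ is an orthogonal matrix sending $e_{N_1+1}$ to $e_1$. All three conclusions follow. $\square$

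**Proof of Proposition 2.2.** Let $K=e^{\mathfrak m/4}$ and choose

$$(M,\zeta)=\begin{cases}(2,\ \mathfrak m/750)&\text{if }\mathfrak m<125,\\(\lceil e^{\mathfrak m/8}\rceil,\ 1/6)&\text{if }\mathfrak m\ge125.\end{cases}$$

The identity on $\mathbb R$ is a chain of radius $1$. Given the chain of level $l$, join $M$ copies of it from left to right to obtain level $l+1$. Then level $l$ has length $M^l$ and radius $\Theta^l$, where $\Theta=1+2\ell(M-1)\le2\ell M$.

The joins use the ratios $A=1+2\ell i$ with $0\le i\le M-2$, and these satisfy the hypothesis of Lemma B.2. In the first case $A=1$ and $1+17\zeta\le K$. In the second,

$$1+17A\zeta\le6\ell M\le36e^{12}e^{\mathfrak m/8}\le K.$$

In both cases, $\log(2\ell)=\log6+2/\zeta\le(2500/\mathfrak m)\log M$. Hence $M\ge\Theta^\alpha$.

It remains to prove (6). Only $M-1$ maps $g$ are used, so one constant $C_g$ bounds all the quantities in (G5). We track three suprema through a join.

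- For $\|(F')^{-1}F''\|$, the chain rule gives the larger of the two previous values plus at most $K^3C_g/c_2$. These increments have a convergent sum over the levels.
- For $\|F(x)-Sx\|_\infty$, note that replacing $g$ by $(b,-a)$ joins two signed shifts into one. We obtain the larger of the two previous values plus at most $C_gc_2$. These increments sum to $O(\Theta^l)$.
- For $\|F(x)-F'(x)x\|$, put $y=D(x)$ and write the vector as $[\Gamma(y)-\Gamma'(y)y]+\Gamma'(y)[D(x)-D'(x)x]$. We obtain at most $C_gc_2$ plus $K$ times the sum of the two previous values. This grows at most exponentially in $l$. $\square$

## C Proof of the Lower Bound

Here $C$ denotes constants depending only on $q$ and $\mu$. Let $F$ be the chain of Proposition 2.2, with radius $c=\Theta^l$ and length $N\ge2$. The level $l$ is chosen in Step 3.

**Step 1: undoing the change of variables.** Put $H=\sqrt\kappa F$. The singular values of $H'$ lie in $[\kappa^{1/4},\kappa^{3/4}]$, and $\beta H$ is a $\theta$-contraction. For $x\in\mathbb R^N$, define $X=X(x)$ and $P(x)$ by

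$$X=x+\beta H(X),\qquad P(x)=H(X)-\beta X.\tag{11}$$

Both maps are smooth, and

$$x+\beta P(x)=(1-\beta^2)X,\qquad\beta x+P(x)=(1-\beta^2)H(X).$$

Differentiate in a direction $v$, and note that $\|X'v\|\ge\|v\|/2$. For the pair $(v,P'v)$, both left-hand sides of (3) are then at least $\|v\|^2/C$. So there is $\eta>0$, depending only on $q$ and $\mu$, such that

$$\|P'v\|\ge(1+3\eta)\|v\|,\qquad\|v-\mu P'v\|\le(q-3\eta)\|v\|.\tag{12}$$

Near $0$ we have $P(x)=\gamma x$, with $\gamma=(\sqrt\kappa-\beta)/(1-\beta\sqrt\kappa)>0$. Thus $\gamma I$ also satisfies (12). Put $\Psi(x)=P(x)-\gamma x$. By (11), $\Psi(x)$ is a fixed multiple of $F(X)-X$.

The chain rule and (6) give $\|P''\|\le C$. Moreover,

$$\Psi(x)-\Psi'(x)x=(I+\beta P'(x))\big(H(X)-H'(X)X\big),$$

so this vector is bounded by a number $B\le C^l$.

**Step 2: locating the solution.** By (12) and Hadamard's theorem, the equation $P(x)=se_1$ has a unique solution $x(s)$, and $\|x(s)\|\le s$ for $s\ge0$. Put $\rho=\beta/\sqrt\kappa<1$. By (6) and (11), the corresponding $X$ satisfies

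$$\|(S-\rho I)X-s\kappa^{-1/2}e_1\|_\infty\le Cc.$$

The matrix $(S-\rho I)^{-1}=\sum_{i\ge0}\rho^iS^{-i-1}$ has $\ell_\infty$ operator norm at most $1/(1-\rho)$. Its $(N,1)$ entry is $1/(1\pm\rho^N)\ge1/2$. Hence

$$x_N(s)=(1-\beta^2)X_N\ge\frac{(1-\beta^2)s}{2\sqrt\kappa}-Cc.$$

We can therefore fix $Z=C_0c$, with $C_0$ depending only on $q$ and $\mu$, such that $x_N(Z)\ge3c$.

**Step 3: the bilevel problem.** Queries may have arbitrarily large norm, so we first introduce a rescaling. Let $R=\max\{2Z,B/\eta\}$. Fix a smooth $\tau_0$ that equals $1$ on $[0,1/2]$, equals $t$ for $t\ge3/2$, and satisfies $\tau_0(t)\ge\max\{1,t\}$ and $0\le\tau_0'\le1$. Fix also a smooth $\psi$ that vanishes on $(-\infty,1]$, with $0\le\psi'\le1$, bounded $\psi''$, and $\psi(t)\ge t-2$.

Let $U\in\mathbb R^{d\times N}$ have orthonormal columns $u_1,\dots,u_N$, and let $\sigma\in\{\pm1\}$. For $(z,\omega)\in\mathbb R^d\times\mathbb R$ define

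$$\tau(z)=\tau_0(\|z\|/R),\qquad\xi(z)=U^\top z/\tau(z),$$

$$\mathcal G(z,\omega)=\big(\gamma z+\tau(z)\,U\Psi(\xi(z)),\ \ \gamma\omega-\sigma\eta\,\psi(\xi_N(z))\big).$$

The rescaling satisfies

$$\|z/\tau\|\le R,\qquad\|\nabla\tau\|\le1/R,\qquad\|\nabla^2\tau\|\le C/R^2,\qquad\|\xi'\|\le2,\qquad\|\xi''\|\le C/R.$$

The Jacobian of the first block of $\mathcal G$ with respect to $z$ is

$$\gamma(I-UU^\top)+UP'(\xi)U^\top+U\big(\Psi(\xi)-\Psi'(\xi)\xi\big)\nabla\tau^\top.$$

The last term has norm at most $B/R\le\eta$, and the term containing $\psi$ contributes at most $2\eta$ to $\mathcal G'$. What remains is an orthogonal direct sum of matrices satisfying (12). As $\mu\le1$, we obtain

$$\|(\mathcal G')^{-1}\|\le1,\qquad\|I-\mu\mathcal G'\|\le q.$$

The derivative of $\Psi(\xi)-\Psi'(\xi)\xi$ in $\xi$ is $-P''(\xi)[\xi,\cdot\,]$, whose norm is at most $CR$. The factor $\nabla\tau$ cancels this $R$. Hence $\mathcal G'$ is $C$-Lipschitz.

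For $w\in\mathbb R^{d+1}$ and $\lambda\in\Lambda=[0,\mu]$, set

$$\Phi(w,\lambda)=w-\frac\mu Z\,\mathcal G(Zw)+\lambda\,(u_1,0),\qquad E(w,\lambda)=w_{d+1}.$$

Then $\partial_1\Phi$ is $C_1\Theta^l$-Lipschitz for a constant $C_1$ depending only on $q$ and $\mu$. Since $\mathcal G(0)=0$, we also have $\|w(\lambda)\|\le\lambda/\mu\le1$. For large $\nu$, choose the largest $l$ with $C_1\Theta^l\le\nu$. Then Assumption A holds, and

$$N\ge\nu^\alpha/C,\qquad\log R\le C\log\nu.$$

Put $s=Z\lambda/\mu$. Since $\|x(s)\|\le Z\le R/2$, we have $\tau(Ux(s))=1$. So the first block of $Zw(\lambda)$ is $Ux(s)$, and

$$f=\sigma f_0,\qquad f_0(\lambda)=\frac\eta{\gamma Z}\,\psi\big(x_N(Z\lambda/\mu)\big).$$

The function $f_0$ depends on neither $U$ nor $\sigma$. It satisfies $f_0(0)=0$ and, by Step 2, $f_0(\mu)\ge\eta/(\gamma C_0)$. The mean value theorem gives $\lambda_0\in(0,\mu)$ with

$$f_0'(\lambda_0)\ge2\varepsilon_0,\qquad\varepsilon_0:=\frac{\eta}{2\gamma C_0}.$$

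An $\varepsilon_0$-approximation of $f'(\lambda_0)$ therefore determines $\sigma$.

**Step 4: one call reveals few coordinates.** Let $t_0=(1-\beta\sqrt\kappa)/2$. Let $\Delta\ge1$ be the least integer with $\theta^{\Delta-1}R/(1-\theta)<1/2$, so that $\Delta\le C\log\nu$. Write $\Pi_J$ for the projection onto the first $J$ coordinates.

Suppose that $\|x\|\le R$, that $|x_i|<t_0$ for all $i>j$, and that $J=j+\Delta\le N$. We claim that

$$\Psi(x)=\Pi_J\Psi(\Pi_Jx).\tag{13}$$

Consider the iteration $X^0=0$, $X^{p+1}=x+\beta\sqrt\kappa F(X^p)$. By induction, $|X_i^p|\le1/2$ for $i>j+p$. Indeed, (C2) then gives $F_i(X^p)=X_i^p$ for $i>j+p+1$, and for those $i$,

$$|X_i^{p+1}|\le t_0+\beta\sqrt\kappa/2=1/2.$$

The choice of $\Delta$ gives $\|X(x)-X^{\Delta-1}\|<1/2$, so $X=X(x)$ lies in $\mathcal U_J$. By (C2), the vector $F(X)-X$ is supported on the first $J$ coordinates and is unchanged when $X$ is replaced by $\Pi_JX$. Thus $\Pi_JX$ solves (11) for the input $\Pi_Jx$, and (13) follows.

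**Step 5: hiding the sign.** Draw $U$ uniformly among matrices with orthonormal columns, and draw an independent uniform sign $\sigma$. Consider an algorithm that estimates $f'(\lambda_0)$ with at most $\lfloor N/\Delta\rfloor$ calls, and fix its random seed.

Define a modified run in which call $t$ is answered with $\Psi$ replaced by $\Pi_{t\Delta}\circ\Psi\circ\Pi_{t\Delta}$ and with $\sigma$ replaced by $0$. Given the query, this answer depends only on $u_1,\dots,u_{t\Delta}$.

Let $z_t$ be $Z$ times the first block of the $t$-th query point in this run. It is a function of $u_1,\dots,u_{(t-1)\Delta}$. Conditionally on these columns, each later column is uniform on the unit sphere of a space of dimension at least $d-N$. Since $\|z_t/\tau(z_t)\|\le R$, Chebyshev's inequality gives

$$\Pr\big(|\xi_i(z_t)|\ge t_0\big)\le\frac{R^2}{t_0^2(d-N)}\qquad\text{for }i>(t-1)\Delta.$$

Take $d=N+\lceil10N^2R^2/t_0^2\rceil$, which is polynomial in $\nu$. With probability at least $9/10$, none of these events occurs.

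In that case, (13) holds with $J=t\Delta$ throughout a neighbourhood of the $t$-th query point, and $\psi(\xi_N)$ vanishes there. The modified answers then agree with the true ones, including all derivatives. By induction on $t$, the two runs coincide.

The output of the modified run is independent of $\sigma$. So the algorithm succeeds with probability at most $1/2+1/10<2/3$. Averaging over the seed shows that this also holds for some fixed $(U,\sigma)$. Hence

$$\mathcal N(q,\mu,\nu,\varepsilon_0)\ge\frac N\Delta\ge\frac{\nu^\alpha}{C\log\nu},\qquad\alpha=\frac{\mathfrak m}{\mathfrak m+2500}.\qquad\square$$
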